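# A Short Proof of Consistency for Divide-and-Conquer Persistent Homology

Claude

*Autonomous unpublished manuscript*

**Abstract.** The divide-and-conquer (DaC) method of Li and Cisewski-Kehe computes persistent homology in the sub-regions of a partition and merges the representative points of the local features. Their main theorem says that, for $n$ points sampled from a closed convex $k$-manifold, the merged birth and death times are within $\mathcal O(\delta)$ of those of the full data with probability at least $1-C\delta^{-k}e^{-cn\delta^k}$. We give a short proof. The data map into each sub-region without increasing distances, so a single excision argument rebuilds the global cycle from the local ones. The proof needs no condition on the angles at which the partition meets the manifold, or on the local sample sizes. It also gives error bounds for every choice of representative cycles.

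## 1 Introduction

Persistent homology describes the holes in a point cloud by the scales at which they appear and disappear. For the Vietoris–Rips (VR) filtration, the memory this requires grows quickly with the sample size. One remedy is to sparsify the filtration (Sheehy, 2013). Another is to cover the data by overlapping pieces and assemble the answer with the Mayer–Vietoris principle (Lipsky et al., 2011; Lewis and Zomorodian, 2014; Yoon and Ghrist, 2020).

Li and Cisewski-Kehe (2024), henceforth LCK, use disjoint sub-regions. Each receives a supplemental boundary that closes the holes it cuts. The vertices of cycles representing the local features are then pooled, and persistence is recomputed on them. Theorem 3.2 of LCK, with the formal version in their Appendix E, bounds the resulting error.

Their proof is the only one we know. It applies a sampling bound in every sub-region, and then uses logarithm maps, curvature comparison and an angle condition to control the points hidden by the boundary. It takes for granted that representative points are lost only near the boundary.

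We argue in the opposite direction, starting from one cycle of the full data. We push it into each sub-region and exchange its pieces for the local representatives (Lemma C.2). This step is deterministic and does not increase the scale of the cycle, so it bounds the birth time. The death time then follows, because its error is at most twice the birth time (Lemma B.3). Probability is used once, to show that the full sample is dense.

Several ingredients are known.

- The exchange is excision, written out on chains.
- Rounding to a dense subset is the device behind the stability theorem of Chazal et al. (2014). Fasy et al. (2014) and Chazal et al. (2015) combine stability with covering bounds like those of Niyogi et al. (2008).
- That a set carrying the fundamental class must be dense is the key observation of Adams et al. (2023). Brahme and Ott (2026) treat Euclidean submanifolds. Both use nerve lemmas, which we replace by a variance identity.
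- Lemma B.1 is a weak Euclidean form of the theorem of Hausmann (1995), using the projection map of Adams and Mirth (2017). The persistence of the fundamental class is studied by Lim et al. (2020).

Section 2 fixes definitions. Section 3 describes the method and states the theorem, and Section 4 discusses it. The proof is in Appendices A–C, and Appendix D contains two complements.

## 2 Background

All homology has coefficients in $\mathbb Z/2$. The complex $\mathrm{VR}_t(X)$ consists of the finite subsets of $X$ of diameter at most $t$. The *scale* of a chain is the largest diameter of its simplices. A subset of $N$ is *$h$-dense* if every point of $N$ is within $h$ of it.

For finite $X$, the standard algorithm attaches to each point $(b,d)$ of the $k$-dimensional persistence diagram a *representative*: a cycle of scale $b$ that becomes a boundary at $d$. The representatives with $b\le t<d$ form a basis of $H_k(\mathrm{VR}_t(X))$ (Zomorodian and Carlsson, 2005).

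### 2.1 The Feature of a Manifold

Let $\mathcal M\subset\mathbb R^D$ be a smooth, closed, connected manifold of dimension $k\ge1$, with volume $a_{\mathcal M}$ and reach $R$. The nearest-point projection $\pi$ onto $\mathcal M$ is defined and continuous at distances less than $R$ from $\mathcal M$ (Federer, 1959, Theorem 4.8).

If $p=\sum\lambda_iv_i$ is a convex combination of the vertices of a simplex of $\mathrm{VR}_t(\mathcal M)$, then

$$\operatorname{dist}(p,\mathcal M)^2\le\sum_i\lambda_i|v_i-p|^2=\tfrac12\sum_{i,j}\lambda_i\lambda_j|v_i-v_j|^2\le t^2/2. \tag{2.1}$$

So for $t<\sqrt2R$, the projection $\pi$ maps $\mathrm{VR}_t(\mathcal M)$ continuously to $\mathcal M$. Call a $k$-cycle *fundamental* if its image is the nonzero class of $H_k(\mathcal M)=\mathbb Z/2$.

Fundamental cycles exist at all positive scales. Those of scale at most $R/2$ all die in $\mathrm{VR}(\mathcal M)$ at the same time $d_{\mathcal M}\ge\sqrt2R$. This is the feature of $\mathcal M$, born at $b_{\mathcal M}=0$.

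A finite set $X\subset\mathcal M$ *detects* $\mathcal M$ if it carries a fundamental cycle of scale at most $R/2$. In that case let $b(X)$ be the least scale of such a cycle. Let $d(X)$ be the first time at which a fundamental cycle of scale $b(X)$ bounds in $\mathrm{VR}(X)$. The pair $(b(X),d(X))$ is a point of the diagram of $X$. Lemma B.1 verifies these standard facts.

## 3 Methodology

### 3.1 Illustrative Example

Let the data lie on a circle that is cut by a line, and give each side the line as one extra vertex. Take a loop of scale $s$ through the data, and send all points on the far side to the extra vertex. No edge gets longer, so we obtain a local loop of scale at most $s$. The algorithm may return a different loop in the same class, and we will substitute that loop into the original one.

A local loop may skip points within $s$ of the line. Suppose that the data are $\delta$-dense, that $s=2\delta$, and that the line crosses the circle at a small angle $\theta$. The local loops can then omit every point within $\delta$ of the line, which leaves gaps of length about $2\delta/\sin\theta$.

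A birth bound that does not involve the angle, such as the bound $4\delta$ of LCK, therefore requires suitably chosen representatives. This agrees with their Theorem 3.2, which asserts that suitable representative points exist. We treat both suitable and arbitrary choices.

### 3.2 General Framework

Let $P_1,\dots,P_m$ be closed convex sub-regions that cover $\mathcal M$ and have nonempty, disjoint interiors. The data $Y=\{y_1,\dots,y_n\}$ are split into disjoint sets $Y_l\subset P_l$. Sub-regions that miss $\mathcal M$ are ignored. The supplemental boundary $W_l$ appears in three forms in LCK:

1. the whole boundary $\operatorname{bd}P_l$, as a set of points;
2. the *cap* $K\cap\operatorname{bd}P_l$, when $\mathcal M$ is convex, that is, when it bounds a $(k+1)$-dimensional convex body $K$;
3. one vertex for each facet of a hyperrectangle $P_l$, with distances measured between sets.

We allow all three. Appendix D.2 extends the theorem to caps of non-convex manifolds. Let $\mathcal B\subset\mathbb R^D$ be the union of the sets used as supplemental boundaries.

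Fix a scale $s$ and put $L_l=\mathrm{VR}_s(Y_l\cup W_l)$. A point $y\in Y_l$ is *masked* if $\operatorname{dist}(y,W_l)\le s$.

A *system of representatives at scale $s$* consists, for each $l$, of cycles forming a basis of $H_k(L_l)$. The cycles that the standard algorithm returns for the local features alive at $s$ are an example. A representative is *complete* if all its vertices lie in $Y_l$, and *potential* otherwise. Its *data points* are its vertices in $Y_l$.

Merging a set $\mathcal A$ of representatives produces the set $Z_{\mathcal A}$ of their data points. The true values and the naive estimates are

$$(b^0,d^0)=(b(Y),d(Y)),\qquad(\hat b,\hat d)=(b(Z_{\mathcal A}),d(Z_{\mathcal A})).$$

### 3.3 Theoretical Results

**Assumption 3.1.** The data are independent draws from a distribution $\mu$ on $\mathcal M$ with density $\phi\ge c_\phi>0$.

**Assumption 3.2.** Each $W_l$ is a set of points, none of them isolated. The set $N_l=(\mathcal M\cap P_l)\cup W_l$ has a feature born at $0$ and alive at $2\delta$. That is, it carries $k$-cycles of arbitrarily small scale that do not bound in $\mathrm{VR}_{2\delta}(N_l)$.

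Write $\sigma_k$ for the volume of the unit $k$-ball. Define the *masking depth*

$$\eta=\sup_{x\in\mathcal M}\operatorname{dist}\big(x,\{x'\in\mathcal M:\operatorname{dist}(x',\mathcal B)>4\delta\}\big).$$

**Theorem 3.3.** *Let Assumption 3.1 hold and let $0<\delta\le R/4$. With probability at least*

$$1-\frac{a_{\mathcal M}}{\sigma_k(\delta/6)^k}\exp\big(-nc_\phi\sigma_k(\delta/2)^k\big), \tag{3.1}$$

*the following statements hold.*

**(a)** *The set $Y$ detects $\mathcal M$, with $b^0\le2\delta$ and $d_{\mathcal M}\le d^0\le d_{\mathcal M}+2\delta$.*

**(b)** *Under Assumption 3.2, some system of representatives at a scale $s\le2\delta$ contains a set $\mathcal A$ such that $Z_{\mathcal A}$ detects $\mathcal M$ and*

$$b^0\le\hat b\le2\delta,\qquad d_{\mathcal M}\le\hat d\le d_{\mathcal M}+4\delta.$$

**(c)** *If $4\delta+2\eta<R/2$, every system of representatives at scale $2\delta$ contains a set $\mathcal A$ such that $Z_{\mathcal A}$ detects $\mathcal M$ and*

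$$b^0\le\hat b\le4\delta+2\eta,\qquad d_{\mathcal M}\le\hat d\le d_{\mathcal M}+4\delta+2\eta.$$

*In (b) and (c), the set $\mathcal A$ consists of potential representatives, unless one complete representative is already fundamental and nothing needs merging. The bounds persist when $\mathcal A$ is enlarged, for instance to the whole system.*

Parts (a) and (b) give the theorem of LCK, whose hypotheses imply ours. Their Local Error Bound forces $\delta\le R/4$, and their Global Error Bound keeps the feature of $N_l$ alive until $4\delta$. An isolated point of a cap would be a point of tangency or all of $N_l$, and they exclude both.

Their formal statement has (a), a birth error of $4\delta$, and a death error of $4\delta/\cos\beta+C\delta^2/\cos^2\beta$, where $\beta$ is their angle parameter. Here the two errors are $2\delta$ and $4\delta$, whether measured from $(b^0,d^0)$ or from $(0,d_{\mathcal M})$. Replacing $\delta$ by $\delta/2$ gives their Theorem 3.2:

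$$|\hat b-b^0|\le\delta,\quad|\hat d-d^0|\le2\delta\quad\text{with probability at least }1-C\delta^{-k}e^{-cn\delta^k},$$

where $C=12^ka_{\mathcal M}/\sigma_k$ and $c=4^{-k}c_\phi\sigma_k$. The explicit probability in their formal statement needs a normalization of volume, under which it follows from (3.1); see Remark A.2.

Part (c) applies to whichever cycles the software returns. For a grid transverse to $\mathcal M$ we have $\eta=\mathcal O(\delta)$ by Proposition D.1, so these cycles attain the same rate.

## 4 Discussion and Concluding Remarks

The proof separates merging, which is linear algebra valid for any data set, from estimation, which depends only on how dense the merged points are. Two consequences follow.

First, Lemma B.3 gives $0\le\hat d-d_{\mathcal M}\le2\hat b$ for every merged set that detects $\mathcal M$. The output thus bounds its own death error.

Second, the merged set in (b) is $2\delta$-dense. By the stability theorem of Chazal et al. (2014), its diagram is within bottleneck distance $4\delta$ of the true diagram in every dimension.

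Like the theorem of LCK, ours concerns the naive estimates. We do not analyze their pointwise estimates or their two procedures for selecting $\mathcal A$. For a single manifold no selection is needed, since the whole system can be merged.

## Appendix A. Data Sampling

For finite $X\subset\mathcal M$, put $h(X)=\max_{x\in\mathcal M}\operatorname{dist}(x,X)$.

**Lemma A.1.** *With probability at least (3.1), $h(Y)<\delta$.*

*Proof.* By Niyogi et al. (2008, Lemma 5.3), an open ball of radius $r\le R/4$ centered on $\mathcal M$ meets $\mathcal M$ in volume at least

$$(1-r^2/4R^2)^{k/2}\sigma_kr^k\ge\sigma_k(5r/6)^k.$$

Take a maximal $2\delta/5$-separated subset of $\mathcal M$. The balls of radius $\delta/5$ about its points are disjoint, so it has at most $a_{\mathcal M}/(\sigma_k(\delta/6)^k)$ points. The ball of radius $3\delta/5$ about any one of them misses $Y$ with probability at most $\exp(-nc_\phi\sigma_k(\delta/2)^k)$. If none misses $Y$, then $h(Y)<\delta$. ∎

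**Remark A.2.** Let $a_l$ be the volume of $\mathcal M\cap P_l$, and let $T=nc_\phi\sigma_k(\delta/2)^k$. Where (3.1) has $a_{\mathcal M}e^{-T}$, the formal statement of LCK has $\sum_la_le^{-Tc_{\min}/a_l}$, with a constant $c_{\min}\le1/m$. If $a_{\mathcal M}\ge1$, Jensen's inequality gives

$$\sum_la_le^{-Tc_{\min}/a_l}\ge a_{\mathcal M}e^{-Tmc_{\min}/a_{\mathcal M}}\ge a_{\mathcal M}e^{-T},$$

so (3.1) implies their bound. Some such normalization is necessary. Shrinking $\mathcal M$, $\delta$ and the partition together sends their failure bound to zero without changing the probability that $b^0\le2\delta$.

If one conditions on the counts $|Y_l|$, the proof of Lemma A.1 applies with $n$ replaced by $\min_l|Y_l|/\mu(P_l)$.

## Appendix B. Identifiability of the Birth and Death Times

The first lemma justifies the definitions in Section 2.1.

**Lemma B.1.** *Fundamental cycles of arbitrarily small scale exist. Any two of scale at most $R/2$ are homologous in $\mathrm{VR}_{5R/4}(\mathcal M)$, and so have the same death time. If $X$ detects $\mathcal M$, then $(b(X),d(X))$ is a point of its diagram.*

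*Proof.* Sum the $k$-simplices of a fine triangulation of $\mathcal M$. Straightening the simplices and applying $\pi$ gives a self-map of $\mathcal M$. It is homotopic to the identity by the projected straight-line homotopy, so this cycle is fundamental.

Let $z$ be the sum of two fundamental cycles of scale at most $R/2$. After ordering the vertices, $\pi z=\partial c$ for a singular chain $c$. Let $V$ be the chain map that subdivides singular simplices barycentrically a fixed number of times and records the vertices of each piece. With enough subdivisions, $V\pi z=\partial Vc$ bounds in $\mathrm{VR}_R(\mathcal M)$.

Both $V\pi$ and the inclusion send a simplex $\tau$ into the full simplex on the set $\pi(\operatorname{conv}\tau)$. By (2.1), this set has diameter at most $(1+\sqrt2)R/2<5R/4$. Augmentation-preserving chain maps with a common acyclic carrier are chain homotopic (Munkres, 1984, §13). Hence $z$ bounds at scale $5R/4$. A fundamental cycle cannot bound before $\sqrt2R>5R/4$, so the two death times agree.

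Finally, take a fundamental cycle on $X$ of scale $b(X)$ that bounds at $d(X)$. Expand its class in the representatives alive at $b(X)$. One term is fundamental, so it is born exactly at $b(X)$. It dies no later than the sum does, hence at $d(X)$ by minimality. ∎

**Lemma B.2 (Rounding).** *Let $X$ be a closed $h$-dense subset of $N\subset\mathbb R^D$, and let $g$ send each point of $N$ to a nearest point of $X$. Then $g$ increases the scale of a chain by at most $2h$. A cycle $z$ of scale at most $t$ is homologous to $gz$ in $\mathrm{VR}_{t+2h}(N)$.*

*Proof.* If $\tau$ has diameter at most $t$, then $\tau\cup g\tau$ has diameter at most $t+2h$. So $g$ is contiguous to the inclusion. ∎

**Lemma B.3.** *A finite set $X\subset\mathcal M$ detects $\mathcal M$ if $2h(X)<R/2$. Whenever $X$ detects $\mathcal M$,*

$$h(X)\le b(X)\le2h(X),\qquad d_{\mathcal M}\le d(X)\le d_{\mathcal M}+2h(X).$$

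*Proof.* Rounding fundamental cycles of arbitrarily small scale to $X$ gives the first claim and $b(X)\le2h(X)$.

Let $z$ be a fundamental cycle on $X$ of scale $b=b(X)$. It cannot bound before $d_{\mathcal M}$. For every $t>d_{\mathcal M}$ we have $z=\partial c$ in $\mathrm{VR}_t(\mathcal M)$. Then $z=gz=\partial gc$ in $\mathrm{VR}_{t+2h(X)}(X)$, which gives the death bound.

For any $x\in\mathcal M$ we have $H_k(\mathcal M\setminus\{x\})=0$ (Hatcher, 2002, Proposition 3.29). Thus $x=\pi(p)$ for some point $p=\sum\lambda_iv_i$ of a simplex of $z$. By (2.1),

$$\sum_i\lambda_i|v_i-x|^2=\sum_i\lambda_i|v_i-p|^2+|p-x|^2\le b^2.$$

So some $v_i$ is within $b$ of $x$, and $h(X)\le b$. ∎

## Appendix C. Consistency of the DaC Estimates

### C.1 Merging Potential Features

**Lemma C.1.** *There is a map $f_l:Y\to Y_l\cup W_l$ that does not increase distances, fixes $Y_l$, and sends all other data points to $W_l$.*

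*Proof.* A data point $y\notin Y_l$ is not interior to $P_l$. In forms 1 and 2, let $f_l$ be the nearest-point projection onto the convex set $P_l$ or $K\cap P_l$, respectively. It does not increase distances. The point $f_l(y)$ is not interior to $P_l$, since moving it toward $y$ would then give a nearer point.

In form 3, send $y$ to a facet whose hyperplane it lies on or beyond. Every point of $P_l$ is at least as close to this facet as to $y$. Two facets are at distance zero unless they are opposite. Points sent to opposite facets are at least as far apart as the facets are. ∎

**Lemma C.2 (Exchange).** *Fix any system of representatives at a scale $s\le R/2$, and suppose that $\mathrm{VR}_s(Y)$ contains a fundamental cycle $z$. Then it contains one whose unmasked vertices lie in $Z_{\mathcal A}$, where $\mathcal A$ is either a set of potential representatives or a single complete, fundamental representative.*

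*Proof.* Let $U_l$ be the set of unmasked points of $Y_l$. Let $q_l$ delete from a chain all simplices with no vertex in $U_l$.

A simplex that meets $U_l$ has all its vertices in $Y_l$. In $L_l$ this holds by definition. In $\mathrm{VR}_s(Y)$ it holds because $f_l$ would turn a neighbor outside $Y_l$ into a neighbor in $W_l$. So these simplices are common to the two complexes, and

$$q_lf_l=q_l,\qquad q_l\partial=q_l\partial q_l.$$

The first identity holds because $f_l$ fixes these simplices and sends no other point into $U_l$. The second holds because a simplex meets $U_l$ whenever one of its faces does.

Now $f_lz$ is a cycle of $L_l$. Write $f_lz=z_l+\partial c_l$, where $z_l$ is a sum of representatives, and put

$$z'=z+\sum_l\partial q_lc_l.$$

This cycle is homologous to $z$ in $\mathrm{VR}_s(Y)$, so it is fundamental. For $j\ne l$, the chain $q_jc_j$ has no vertex in $Y_l$. Therefore

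$$q_lz'=q_lf_lz+q_l\partial c_l=q_lz_l. \tag{C.1}$$

Thus every unmasked vertex of $z'$ is a data point of a representative occurring in some $z_l$.

If some complete representative is fundamental, use it alone. Otherwise, add each complete representative occurring in $z_l$ to both $z_l$ and $z'$. This removes it from $z_l$, keeps $z'$ fundamental and preserves (C.1). Let $\mathcal A$ consist of the remaining terms. ∎

### C.2 Masked Points

**Lemma C.3.** *Let Assumption 3.2 hold. Let $2h(Y)<s\le2\delta$, with $s$ different from all the distances $\operatorname{dist}(y,W_l)$, $y\in Y_l$. Then there is a system of representatives at scale $s$ in which every masked point is a data point of a potential representative.*

*Proof.* The projection $f_l$ fixes $\mathcal M\cap P_l$, so $Y_l\cup W_l$ is $h(Y)$-dense in $N_l$. Rounding a sufficiently small cycle from Assumption 3.2 gives a cycle of $L_l$ that does not bound. Hence any system has a representative $w$ in $L_l$.

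A masked point $y\in Y_l$ has $\operatorname{dist}(y,W_l)<s$. It therefore spans a simplex $\tau$ of $L_l$ with $k+1$ points of $W_l\setminus Y$ that are not vertices of $w$. The cycle $w+\partial\tau$ represents the same class, keeps all vertices of $w$, and contains $y$. Repeat this for each masked point. ∎

### C.3 Proof of Theorem 3.3

By Lemma A.1 we may assume $h(Y)<\delta$. Lemma B.3 then gives (a), and in fact $b^0\le2h(Y)$. In (b) and (c), the inequality $b^0\le\hat b$ holds because $Z_{\mathcal A}\subset Y$.

For (b), choose $s$ and a system as in Lemma C.3. Apply Lemma C.2. Unless its set $\mathcal A$ is a single complete representative, add to $\mathcal A$ potential representatives containing all the masked points. Then $Z_{\mathcal A}$ carries a fundamental cycle of scale at most $s$, so $\hat b\le2\delta$. Lemma B.3 gives

$$0\le\hat d-d_{\mathcal M}\le2h(Z_{\mathcal A})\le2\hat b\le4\delta.$$

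For (c), apply Lemma C.2 with $s=2\delta$. By Lemma B.3, the vertices of the resulting cycle are $2\delta$-dense in $\mathcal M$. If $x\in\mathcal M$ is farther than $4\delta$ from $\mathcal B$, a vertex within $2\delta$ of $x$ is unmasked, so it lies in $Z_{\mathcal A}$. Hence $h(Z_{\mathcal A})\le2\delta+\eta$, and Lemma B.3 gives the bounds.

Both arguments apply unchanged to a larger set $\mathcal A$. ∎

## Appendix D. Complements

Neither result below is used in the proof above.

### D.1 Masking Depth of a Grid

**Proposition D.1.** *Let $\mathcal B$ lie in a family of axis-parallel hyperplanes, with parallel ones at least $\ell$ apart. Suppose that, at every $x\in\mathcal M$ within $r$ of one of them, its unit normal has a component of length at least $\gamma\in(0,1]$ in $T_x\mathcal M$. Then*

$$\eta\le C\delta/\gamma\quad\text{whenever}\quad\delta\le c\gamma\min\{\ell,r,\gamma R\},$$

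*where $C$ and $c$ depend only on $k$ and $D$.*

*Proof.* Choose $c_0>0$ so that a uniformly random unit vector $u\in\mathbb R^k$ has $|u_1|<c_0$ with probability less than $1/D$. Put $\alpha=c_0\gamma$ and $\Lambda=17D\delta/\alpha$. For small $c$ we have $\Lambda+4\delta<\min\{\ell/2,r\}$ and $\Lambda\le\alpha R/2$.

Fix $x\in\mathcal M$. At most $D$ of the hyperplanes are within $\Lambda+4\delta$ of $x$. By the choice of $c_0$, some unit vector $u\in T_x\mathcal M$ has $|\langle u,\nu\rangle|\ge\alpha$ for each of their normals $\nu$.

Follow the geodesic from $x$ in direction $u$ for time $\Lambda$. Its acceleration is at most $1/R$ (Niyogi et al., 2008, Proposition 6.1). So its height above each of these hyperplanes changes monotonically, at speed at least $\alpha/2$. It spends total time at most $16D\delta/\alpha<\Lambda$ within $4\delta$ of them. Thus $\eta\le\Lambda$. ∎

For convex $\mathcal M$ and hyperplanes that meet it, the angle condition of LCK implies the hypothesis, with $r=R\cos^2\beta/4$ and $\gamma=r/\operatorname{diam}\mathcal M$. Indeed, their condition gives the normal $\nu$ a tangential component of length at least $\cos\beta$ at a point of intersection. Geodesics of length $R\cos\beta$ from that point reach distance $2r$ on both sides of the hyperplane.

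Now let $x\in\mathcal M$ be within $r$ of the hyperplane. By convexity, we can choose the sign of $\nu$ so that its component normal to $\mathcal M$ at $x$ has nonpositive inner product with $y-x$ for all $y\in\mathcal M$. Taking $y$ at height $2r$ gives $r\le\langle y-x,\nu\rangle\le|\nu^\top|\operatorname{diam}\mathcal M$, where $\nu^\top$ is the tangential component.

### D.2 Caps of Non-convex Manifolds

Theorem 3.3 also holds for any closed sets $W_l$ with $\mathcal M\cap\operatorname{bd}P_l\subset W_l\subset\operatorname{bd}P_l$ such that $N_l$ is a closed $k$-manifold. We check directly the three facts for which $f_l$ was used. Write $h=h(Y)$, so that $2h<s\le R/2$.

Let $x\in\mathcal M\cap P_l$ and $y\in\mathcal M\setminus\operatorname{int}P_l$, with $|x-y|<R$. The projection of the segment from $x$ to $y$ meets $W_l$ at some point $\pi(p)$, and

$$|x-\pi(p)|\le|x-p|+|p-y|=|x-y|.$$

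This gives two of the facts: points of $\mathcal M$ within $s$ of $U_l$ are interior to $P_l$, and $Y_l\cup W_l$ is $h$-dense in $N_l$. It remains to find a fundamental cycle $z$ in $\mathrm{VR}_s(Y)$ and, for each $l$, a cycle of $L_l$ with the same image under $q_l$.

Let $E_l=\{x\in\mathcal M\cap P_l:\operatorname{dist}(x,W_l)\ge h\}$. The manifolds $\mathcal M$ and $N_l$ coincide near this compact set. So their fundamental classes agree in

$$H_k(\mathcal M,\mathcal M\setminus E_l)\cong H_k(N_l,N_l\setminus E_l).$$

These groups can be computed with singular simplices of diameter less than $\min\{h,s-2h\}$ (Hatcher, 2002, Lemma 3.27 and Proposition 2.21). Let $\zeta$ be the cycle of a triangulation of $\mathcal M$ by such small simplices. After adding a boundary, a small fundamental cycle $\zeta_l$ of $N_l$ agrees with $\zeta$ on all simplices meeting $E_l$.

Let $g$ round $\mathcal M$ to $Y$. For $x\in N_l$, put $g_l(x)=g(x)$ if $x\in\mathcal M$ and $g(x)\in Y_l$. Otherwise let $g_l(x)$ be a nearest point of $W_l$. Both maps move points by at most $h$. Applied to vertices, they give cycles $z=g\zeta$ and $g_l\zeta_l$ of scale at most $s$, and $z$ is fundamental.

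A simplex whose image meets $U_l$ has a vertex in $E_l$, so it is common to $\zeta$ and $\zeta_l$. Its vertices and their images under $g$ are within $s$ of $U_l$, so $g$ and $g_l$ agree on it. Hence $q_lg_l\zeta_l=q_lz$, and $g_l\zeta_l$ replaces $f_lz$ in Lemma C.2. ∎
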